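\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\T{{\mathsf{T}}}
\def\Acal{{\mathcal{A}}}
\def\Kcal{{\mathcal{K}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{PnP-ADMM Can Fail to Converge\\ with MSE-Optimal Nonexpansive Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The stability of Plug-and-Play ADMM (PnP-ADMM) is usually attributed to one of two properties of the denoiser: it minimizes the mean-squared error (MSE), or it is nonexpansive. We show that training for the first property subject to the second can destroy convergence. Consider least squares with any nonzero matrix $A$ whose null space has dimension at least two, and any $\gamma_0>2/\|A\|^2$. We construct a smooth prior whose expansive minimum-MSE denoiser makes PnP-ADMM converge at every step-size. With the best nonexpansive denoiser for the same prior and the usual initializations, the iterates oscillate forever at every step-size $\gamma\ge\gamma_0$, with probability arbitrarily close to one over the data. The cause is that the constrained optimum is almost a rotation on a large set. The failure persists for some invertible matrices, and for invertible matrices the constant $2$ cannot be lowered. For $\alpha$-averaged denoisers with $1/2<\alpha<1$ and the singular matrices above, the optimal denoiser yields convergence for all priors, whenever a fixed point exists, if and only if $\gamma\|A\|^2\le 2\alpha/(2\alpha-1)$.
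\end{abstract}

\section{Introduction}

Many imaging tasks require estimating a signal $x\in\R^n$ from data
$$y=Ax+e,$$
where $A\in\R^{m\times n}$ models the instrument and $e$ is noise. A standard estimate is a minimizer of
\begin{equation}\label{eq:obj}
f(x)=g(x)+h(x),\qquad g(x)=\tfrac12\|Ax-y\|^2,
\end{equation}
for some regularizer $h$. PnP-ADMM~\cite{Venkat} is obtained from the alternating direction method of multipliers for~\eqref{eq:obj} by substituting a denoiser $F$ for the proximal operator of $h$:
\begin{equation}\label{eq:admm}
\begin{aligned}
x^k&=\prox_{\gamma g}(z^{k-1}-s^{k-1}), &\qquad u^k&=s^{k-1}+\lambda x^k+(1-\lambda)z^{k-1},\\
z^k&=F(u^k), & s^k&=u^k-z^k.
\end{aligned}
\end{equation}
Here $\gamma>0$ is the step-size. The standard algorithm has $\lambda=1$, and $\lambda\in(0,1)$ gives its damped form~\cite{EB}.

\medskip\noindent
Denoisers are usually trained to minimize
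$$\MSE(F)=\mathbb{E}\|F(z)-x\|^2,\qquad z=x+\sigma\xi,\quad x\sim p_x,\quad \xi\sim\mathcal N(0,I),$$
with $\xi$ independent of $x$. The unconstrained minimizer is the MMSE denoiser $D_\sigma=I+\sigma^2\nabla\log p_z$, where $p_z$ is the density of $z$. To promote stability, training is often restricted to maps in one of the classes
$$\Acal_\alpha=\{(1-\alpha)I+\alpha N:\ N\text{ is 1-Lipschitz}\},\qquad \alpha\ge 1/2;$$
see~\cite{Hertrich,Bredies,Sinha}. These are the firmly nonexpansive maps for $\alpha=1/2$, the averaged maps for $\alpha<1$, the nonexpansive maps for $\alpha=1$, and the conically averaged maps in general~\cite{BDP}. The ideal outcome of such training is
\begin{equation}\label{eq:opt}
D_{\sigma,\alpha}=\argmin_{F\in\Acal_\alpha}\MSE(F).
\end{equation}
All priors in this paper have a finite second moment. Then $\Acal_\alpha$ is a closed convex subset of $L^2(p_z)$, and $D_{\sigma,\alpha}$ is the unique projection of $D_\sigma$ onto it.

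\medskip\noindent
One line of convergence theory for PnP-ADMM uses monotone operators. It asks for more than nonexpansiveness, such as a symmetric Jacobian~\cite{Sreehari}, a contractive residual~\cite{Ryu}, or firm nonexpansiveness~\cite{Sun}. A second line treats denoisers that are proximal operators of nonconvex functions~\cite{TP,Hurault22,PP26}. The MMSE denoiser is one of these~\cite{Gribonval}, which has led to guarantees for several PnP methods~\cite{Xu,PP25,Hurault26}. In particular, Park, Shoushtari, Gan, and Kamilov~\cite{Park} proved that PnP-ADMM with $D_\sigma=\prox_{\gamma h}$ drives $\nabla f$ to zero when $\gamma\nabla h$ has a small enough Lipschitz constant. They proposed MSE training as the reason why networks are stable within PnP. Their experiments use two MSE-trained networks, one unconstrained and one nonexpansive. Their theorem covers the idealization $D_\sigma$ of the first network, but not the idealization $D_{\sigma,1}$ of the second.

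\medskip\noindent
The closest negative result is due to Hertrich, Neumayer, and Steidl~\cite{Hertrich}. For each $\alpha\in(1/2,1]$, they exhibit a member of $\Acal_\alpha$ for which PnP-ADMM diverges. A divergent example with a linear kernel denoiser appears in~\cite{Gavaskar}. These operators are chosen by hand, so they leave open the possibility that minimizing the MSE excludes such behavior. Existence and approximation for problem~\eqref{eq:opt} are studied in~\cite{Bredies}. A scalar relative of it, the projection of a score onto the decreasing functions, is solved in~\cite{Feng}. We know of no earlier example in which the solution of~\eqref{eq:opt} makes a PnP method fail.

\medskip\noindent
We show that the guarantee of~\cite{Park} does not extend to constrained MSE training, and we locate the step-size at which it breaks down. Our priors satisfy all the hypotheses of~\cite{Park}, and their MMSE denoisers are only $(1+\eps)$-Lipschitz. Removing this small expansiveness in the MSE-optimal way turns a convergent algorithm into a nonconvergent one when $\gamma\|A\|^2>2$. The main difficulty is that we control only the prior, while $D_{\sigma,\alpha}$ is the solution of an infinite-dimensional constrained problem. The instability is also of second order: it is visible only if we show that the solution is a rotation by an angle of order $\delta$ up to an error $o(\delta^2)$.

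\section{Convergence Theory}

Our main result uses three assumptions. They concern the inverse problem, the initialization, and the parameters.

\begin{assumption}\label{as:A}
The matrix $A$ is nonzero and $\dim\ker A\ge2$. The noise $e$ is independent of $x$ and has an arbitrary fixed distribution.
\end{assumption}
\noindent
This holds whenever $A\neq0$ and $m\le n-2$, as is typical in inpainting, super-resolution, and compressive sensing. Invertible blurs are treated in Section~\ref{sec:blur}.

\begin{assumption}\label{as:init}
The algorithm starts from $s^0=0$ and $z^0\in\{0,\ A^\T y,\ A^\dagger y,\ x\}$.
\end{assumption}
\noindent
The first three choices are the usual ones, with $A^\dagger$ the pseudoinverse. The last one starts at the true signal.

\begin{assumption}\label{as:par}
The parameters $\alpha>1/2$, $\lambda\in(0,1]$, and $\gamma_0>0$ satisfy
$$\gamma_0\|A\|^2>\frac{2\alpha}{2\alpha-1}\qquad\text{or}\qquad \lambda\alpha>1.$$
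\end{assumption}
\noindent
For nonexpansive denoisers, the condition is $\gamma_0\|A\|^2>2$, whatever the damping.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:A} and~\ref{as:par} hold, and let $\sigma>0$ and $0<\eps\le1/4$. There are a number $\eta>0$ and a prior $p_x$, equal to a positive polynomial times a Gaussian density, with the following properties.
\begin{enumerate}
\item[(a)] We have $\|\nabla D_\sigma-I\|\le\eps$ everywhere. Standard PnP-ADMM with $F=D_\sigma=\prox_{\gamma h}$ converges to a critical point of $g+h$, for every least-squares term $g$, every $\gamma>0$, and every initialization.
\item[(b)] With probability at least $1-\eps$ over $x\sim p_x$ and $e$, the following holds simultaneously for all $\gamma\ge\gamma_0$, all initializations in Assumption~\ref{as:init}, and all $F\in\Acal_\alpha$ with $\MSE(F)\le\MSE(D_{\sigma,\alpha})+\eta$. Iteration~\eqref{eq:admm} has a fixed point and its iterates are bounded, but
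$$\limsup_{j,k\to\infty}\|x^j-x^k\|\ge\sigma/\eps.$$
\end{enumerate}
\end{theorem}
\noindent
All proofs are in the appendix. Part (b) applies to $D_{\sigma,\alpha}$ and to every sufficiently well-trained denoiser in its class. The oscillation can be made arbitrarily large compared with the noise level. The next result, which follows from a standard averaging argument, shows that the step-size in Assumption~\ref{as:par} is sharp.

\begin{proposition}\label{prop:pos}
Let $\alpha\ge1/2$, $F\in\Acal_\alpha$, and $(2\alpha-1)\gamma\|A\|^2\le2\alpha$. Suppose that $\lambda\alpha<1$, or that $\lambda\alpha=1$ and $A$ is injective. If~\eqref{eq:admm} has a fixed point, then it converges from every initialization.
\end{proposition}
\noindent
Say that a \emph{guarantee holds} if~\eqref{eq:admm} with $F=D_{\sigma,\alpha}$ converges for every prior, every initialization, and every $y$ for which it has a fixed point. For $A$ as in Assumption~\ref{as:A} and $\lambda\alpha\ne1$, the two results show that
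$$\text{a guarantee holds}\iff \lambda\alpha<1\ \text{ and }\ (2\alpha-1)\gamma\|A\|^2\le2\alpha.$$
In this range every member of $\Acal_\alpha$ converges, so MSE optimality does not enlarge the range at all. On the line $\lambda\alpha=1$, we do not settle the case of a noninjective $A$ with $(2\alpha-1)\gamma\|A\|^2\le2\alpha$. This case includes the undamped algorithm with $\alpha=1$ and $\gamma\|A\|^2\le2$.

\medskip\noindent
Theorem~\ref{thm:main} rests on a description of $D_{\sigma,\alpha}$ for a family of densities on $\R^3$. Given a positive definite matrix $C$, a symmetric matrix $B$, and an integer $\nu\ge1$, set $Q(z)=z^\T C^{-1}z$ and
\begin{equation}\label{eq:p}
p_0\propto(1+Q)^{2\nu}e^{-\nu Q},\qquad p_\delta=p_0\,(1+\delta\varphi),\qquad \varphi(z)=\frac{z^\T Bz}{1+Q(z)}.
\end{equation}
The probability density $p_0$ is shaped like a crater. It attains its maximum $\bar p$ exactly on the boundary of the ellipsoid $E=\{Q<1\}$. Let $V=0$ on $E$ and $V=\log(\bar p/p_0)$ elsewhere.

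\begin{theorem}\label{thm:rot}
Suppose that $C$ has distinct eigenvalues. Let $\alpha\ge1/2$, let $\Omega$ be any skew-symmetric $3\times3$ matrix, and let $Z\subset E$ be compact. For every sufficiently small $\sigma$, there is a matrix $B$ such that, for all small $\delta>0$, we have $p_\delta=p_z$ for a prior that is a positive polynomial times a Gaussian density. Write $D_{\sigma,\alpha}=(1-\alpha)I+\alpha N_\delta$ for this prior. As $\delta\to0$, we have $N_\delta\to I-(\sigma^2/\alpha)\nabla V$ locally uniformly, and there are skew-symmetric matrices $\Omega_\delta\to\Omega$ with
$$\sup_{z\in Z}\|N_\delta(z)-e^{\delta\Omega_\delta}z\|=o(\delta^2).$$
\end{theorem}
\noindent
Thus the best nonexpansive approximation of the gradient field $D_\sigma$ can turn about any prescribed axis. For $\Omega\ne0$ and small $\delta$, it is neither a gradient nor firmly nonexpansive. A mechanical picture may help. Inside the crater, $D_\sigma$ pulls outward and stretches the constrained map until it is rigid. The perturbation $\delta\varphi$ then acts as an uneven pressure on the rim, and this exerts a torque because the rim is not a sphere.

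\section{A Deblurring Example}\label{sec:blur}

The experiments in~\cite{Park} concern deblurring, where the threshold already appears with three pixels. Consider the circular blur
$$A_\vartheta=\vartheta I+\tfrac{1-\vartheta}{3}\mathbf 1\mathbf 1^\T\in\R^{3\times3},\qquad 0<\vartheta<1.$$
Its taps are positive and sum to one. It is invertible, and $\|A_\vartheta\|=1$.

\begin{corollary}\label{cor:blur}
Let $\lambda=1$, $1/2<\alpha\le1$, and $\gamma>2\alpha/(2\alpha-1)$. Fix $\sigma$, $\eps$, and the distribution of $e$ as in Theorem~\ref{thm:main}. There is a prior satisfying Theorem~\ref{thm:main}(a) such that the following holds for all small $\vartheta>0$. With probability at least $1-\eps$, PnP-ADMM for $A_\vartheta$ with $F=D_{\sigma,\alpha}$, $s^0=0$, and $z^0\in\{0,A_\vartheta^\T y,x\}$ does not converge.
\end{corollary}

\noindent
Table~\ref{tab} combines Corollary~\ref{cor:blur} with Proposition~\ref{prop:pos}. Loosening the constraint can only lower the MSE, and it shrinks the range of safe step-sizes. On the priors that cause the failures, dropping the constraint altogether restores convergence at every step-size.

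\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Training constraint & $\alpha=1/2$ & $\alpha=2/3$ & $\alpha=3/4$ & $\alpha=1$\\
\midrule
Safe step-sizes & all $\gamma$ & $\gamma\le4$ & $\gamma\le3$ & $\gamma\le2$\\
\bottomrule
\end{tabular}
\caption{\small The exact step-sizes at which a guarantee holds for standard PnP-ADMM on all the blurs $A_\vartheta$.}
\label{tab}
\end{table}

\section{Conclusion}

MSE training explains the stability of PnP-ADMM because the MMSE denoiser is a gradient. A nonexpansiveness constraint can remove this structure without supplying enough stability to replace it. When $A\ne0$ has nullity at least two and $\gamma\|A\|^2>2$, the optimal nonexpansive denoiser can oscillate on problems where the expansive one converges. These are worst-case results. The prior depends on the problem and the parameters, the oscillation is slow, and the tolerance $\eta$ is not explicit. We make no claim about how often the effect occurs for natural images.

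\appendix
\section{Appendix}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Proof of Proposition~\ref{prop:pos}}

Let $P=(I+\gamma A^\T A)^{-1}$ and $R=2P-I$, so that $\|R\|\le1$. Let $u^\circ$ be any vector with $A^\T Au^\circ=A^\T y$. Then $\prox_{\gamma g}(v)=u^\circ+P(v-u^\circ)$. For $k\ge1$, iteration~\eqref{eq:admm} gives $x^{k+1}=\prox_{\gamma g}(2F(u^k)-u^k)$ and $u^{k+1}=u^k+\lambda(x^{k+1}-z^k)$. Hence $u^{k+1}=T_F(u^k)$, where
\begin{align}
T_F(u)&=u+\lambda\big[R(F(u)-u)-(I-P)(u-u^\circ)\big]\label{eq:T1}\\
&=u^\circ+(1-\tfrac\lambda2)(u-u^\circ)+\tfrac\lambda2R\big(2F(u)-u-u^\circ\big).\label{eq:T2}
\end{align}

Write $F=(1-\alpha)I+\alpha N$ and $\Gamma=\alpha R+I-P$. On an eigenvector of $\gamma A^\T A$ with eigenvalue $\tau$, the matrices $R$ and $\Gamma$ act as
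$$\frac{1-\tau}{1+\tau}\qquad\text{and}\qquad\frac{\alpha(1-\tau)+\tau}{1+\tau}=\alpha-\frac{(2\alpha-1)\tau}{1+\tau}.$$
The step-size condition gives $\alpha(1-\tau)+\tau\ge\alpha|1-\tau|$, and the left side is also positive at $\tau=1$. So $\Gamma\succ0$ and $\|\alpha\Gamma^{-1}R\|\le1$. Either hypothesis on $\lambda\alpha$ gives $\Lambda:=\lambda\Gamma\prec I$.

By~\eqref{eq:T1}, $T_F(u)=u+\Lambda(\tilde N(u)-u)$, where $\tilde N(u)=\Gamma^{-1}(\alpha RN(u)+(I-P)u^\circ)$ is nonexpansive. For a fixed point $\bar u$, this implies $2\langle u-\bar u,\tilde N(u)-u\rangle\le-\|\tilde N(u)-u\|^2$. With $\|v\|_X^2=v^\T Xv$, we get
$$\|u^{k+1}-\bar u\|^2_{\Lambda^{-1}}\le\|u^k-\bar u\|^2_{\Lambda^{-1}}-\|\tilde N(u^k)-u^k\|^2_{I-\Lambda}.$$
Thus $(u^k)$ is bounded and its cluster points are fixed points. Taking $\bar u$ to be a cluster point shows that $u^k$ converges. Then $x^k$, $z^k$, and $s^k$ converge too. \qed

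\subsection{A rigidity lemma}

The following lemma combines a Korn--Poincar\'e inequality in $L^1$ (see~\cite{Kohn}) with the local boundedness of monotone maps (see~\cite{AA}). We give a direct proof.

\begin{lemma}\label{lem:korn}
Let $0<\rho<\rho'<1$. For every odd, Lipschitz, monotone map $Y:\R^3\to\R^3$, there is a skew-symmetric matrix $S$ with
$$\sup_{z\in\rho E}\|Y(z)-Sz\|\le c\int_{\rho'E}\dv Y,$$
where $c$ depends only on $C$, $\rho$, and $\rho'$.
\end{lemma}

\begin{proof}
The symmetric part of $\nabla Y$ is positive semidefinite. So the odd monotone map $C^{1/2}Y(C^{1/2}z)$ has divergence at most $\|C\|(\dv Y)(C^{1/2}z)$. This substitution preserves skew-symmetric linear maps, so we may assume that $C=I$.

Let $\mathbb B=\rho'E$, $\Delta=\int_{\mathbb B}\dv Y$, and $\pi(z)=\langle Y(z),z\rangle\ge0$. Integration by parts gives
$$\int_{\mathbb B}\pi=\frac12\int_{\mathbb B}(\rho'^2-\|z\|^2)\dv Y\le\Delta.$$
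Monotonicity at the pairs $(z,z')$ and $(z,-z')$ gives
$$|\langle Y(z),z'\rangle+\langle Y(z'),z\rangle|\le\pi(z)+\pi(z').$$
Define $a>0$ and $L$ by $\int_{\mathbb B}zz^\T=aI$ and $\int_{\mathbb B}Y(z)z^\T=aL$. Multiply the expression inside the absolute value by $z'$ and integrate over $z'\in\mathbb B$. This gives $\|Y(z)+L^\T z\|\le c(\pi(z)+\Delta)$, and hence $\int_{\mathbb B}\|Y+L^\T z\|\le c\Delta$. Since $\int_{\mathbb B}(Y+L^\T z)z^\T=a(L+L^\T)$, we also have $\|L+L^\T\|\le c\Delta$. With $S=(L-L^\T)/2$, the monotone map $\tilde Y(z)=Y(z)-Sz$ therefore satisfies $\int_{\mathbb B}\|\tilde Y\|\le c\Delta$.

Finally, let $\|z\|\le\rho$ with $\tilde Y(z)\ne0$, and let $r=(\rho'-\rho)/3$. The open ball of radius $r$ about $z+2r\tilde Y(z)/\|\tilde Y(z)\|$ lies in $\mathbb B$. Every $z'$ in it satisfies
$$r\|\tilde Y(z)\|\le\langle\tilde Y(z),z'-z\rangle\le\langle\tilde Y(z'),z'-z\rangle\le3r\|\tilde Y(z')\|.$$
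Averaging over $z'$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rot}}

The limiting argument below follows the pattern used to derive linear from nonlinear elasticity~\cite{DNP}. The Hessian of $\log p_0$ is bounded, say by $\Theta$. We take $\sigma^2\Theta\le1/4$ and set $\beta=\sigma^2/\alpha$. The matrix $B$ will have zero diagonal in an orthonormal eigenbasis of $C$. Then $\int p_0\varphi=0$ by symmetry, so $\int p_\delta=1$. Note that $\varphi$ and its first two derivatives are bounded.

\paragraph{Step 1: the prior.}
Let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma=C/(2\nu)$. The function $p_\delta/\phi_\Sigma$ is a polynomial of degree at most $4\nu$. Expanding it in Hermite polynomials gives $p_\delta=\Pi_\delta(\partial)\phi_\Sigma$, where the polynomial $\Pi_\delta$ has degree at most $4\nu$ and is affine in $\delta$. For $\sigma^2I\prec\Sigma$, put
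$$p_x=\Pi_\delta(\partial)\phi_{\Sigma-\sigma^2I}.$$
Then $p_x*\phi_{\sigma^2I}=p_\delta$, and in particular $\int p_x=1$. The ratio $p_x/\phi_{\Sigma-\sigma^2I}$ is a polynomial of degree at most $4\nu$ whose coefficients are continuous in $(\sigma,\delta)$. At $(0,0)$ it is a positive multiple of $(1+Q)^{2\nu}$. It is therefore at least $c(1+\|z\|^{4\nu})$ for $\delta=0$ and small $\sigma$. For each such $\sigma$ and each $B$, it stays positive for small $\delta$.

\paragraph{Step 2: an identity for the risk.}
Outside $\bar E$, the function $V$ is a function of $Q$ with first derivative $\nu(Q-1)/(Q+1)>0$ and second derivative $2\nu/(Q+1)^2>0$. Hence $\nabla V$ is continuous on $\R^3$, and $0\prec\nabla^2V\preceq\Theta I$ outside $\bar E$. The map
$$N_0=I-\beta\nabla V$$
is thus nonexpansive, equals the identity on $E$, and satisfies $\|\nabla N_0\|<1$ outside $\bar E$.

Since $\MSE(F)=\MSE(D_\sigma)+\int p_\delta\|F-D_\sigma\|^2$, the map $N_\delta$ is the $L^2(p_\delta)$ projection of $G_\delta=I+\beta\nabla\log p_\delta$ onto the nonexpansive maps. It is odd, because $p_\delta$ is even and the projection is unique. Define
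$$q=\beta(\bar p-p_0)\mathbf 1_E,\qquad b=\beta(\nabla\varphi+\mathbf 1_E\,\varphi\nabla\log p_0).$$
The function $q$ is Lipschitz on $\R^3$ and positive on $E$. The field $b$ is bounded and odd. From $\nabla p_0+p_0\nabla V=\mathbf 1_E\nabla p_0$, we obtain
$$p_\delta(G_\delta-N_0)=-\nabla q+\delta p_0b.$$
For a nonexpansive map $N=N_0+\delta w$, expanding the square and integrating by parts gives
\begin{align}
\mathcal E_\delta(N)&:=\delta^{-2}\int p_\delta\big(\|N-G_\delta\|^2-\|N_0-G_\delta\|^2\big)\nonumber\\
&=\int p_\delta\|w\|^2-2\int p_0\langle b,w\rangle-\frac2\delta\int q\dv w\nonumber\\
&=\int p_\delta\|w\|^2-2\int p_0\langle b,w\rangle+\int q\|\nabla w\|_F^2+\delta^{-2}\mathcal D(N),\label{eq:energy}
\end{align}
where
$$\mathcal D(N)=\int q\,(3-\|\nabla N\|_F^2)\ge0.$$
The last line of~\eqref{eq:energy} uses $\|\nabla N\|_F^2=3+2\delta\dv w+\delta^2\|\nabla w\|_F^2$ on $E$.

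\paragraph{Step 3: the limit problem and the choice of $B$.}
Let $H$ be the Hilbert space of odd vector fields on $\R^3$ that are weakly differentiable on $E$ and have
$$\|w\|_H^2=\int p_0\|w\|^2+\int_Eq\|\nabla w\|_F^2<\infty.$$
Let $H_0$ be the closed subspace of fields that equal $Sz$ on $E$ for some skew-symmetric $S$. The functional $\Phi(w)=\|w\|_H^2-2\int p_0\langle b,w\rangle$ has a unique minimizer $w^*$ on $H_0$. The contributions of $E$ and of its complement to $\Phi$ decouple. The contribution of $E$ is a positive definite quadratic form in $S$, independent of $B$, minus twice
$$\beta\int_E\langle\nabla(p_0\varphi),Sz\rangle=\beta\bar p\int_Ez^\T BSz=\frac{\beta\bar p\,|E|}{5}\sum_{i<j}(C_{jj}-C_{ii})B_{ij}S_{ij}.$$
The first equality follows from the divergence theorem, since $\dv(Sz)=0$ and $p_0\varphi=\frac12\bar p\,z^\T Bz$ on $\partial E$. The second is written in the eigenbasis of $C$ and uses $\int_Ezz^\T=|E|C/5$. The eigenvalues $C_{ii}$ are distinct, so every linear functional of $S$ arises from some symmetric $B$ with zero diagonal. We choose $B$ so that $w^*(z)=\Omega z$ on $E$.

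\paragraph{Step 4: passage to the limit.}
Let $\psi$ be a smooth odd field with compact support outside $\bar E$. On this support, $\|\nabla N_0\|\le1-c$. Hence $N=e^{\delta\Omega}N_0+\delta\psi$ is nonexpansive for small $\delta$. It satisfies $\mathcal D(N)=0$, and $(N-N_0)/\delta\to\Omega N_0+\psi$ in $H$. The fields $\Omega N_0+\psi$ approximate $w^*$ in $H$, because they agree with it on $E$ and the norm involves no derivatives outside $E$. By~\eqref{eq:energy} and the optimality of $N_\delta$,
\begin{equation}\label{eq:limsup}
\limsup_{\delta\to0}\mathcal E_\delta(N_\delta)\le\Phi(w^*).
\end{equation}

Now let $w_\delta=(N_\delta-N_0)/\delta$. Since $\mathcal E_\delta(N_\delta)\le\mathcal E_\delta(N_0)=0$, both $\|w_\delta\|_H$ and $\delta^{-2}\mathcal D(N_\delta)$ are bounded. In particular, the 2-Lipschitz maps $N_\delta-N_0$ tend to zero in $L^2(p_0)$, and hence locally uniformly. We also have
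\begin{equation}\label{eq:split}
\mathcal E_\delta(N_\delta)=\Phi(w_\delta)+\delta^{-2}\mathcal D(N_\delta)+O(\delta).
\end{equation}
On $E$, the matrix
$$I-\nabla N_\delta^\T\nabla N_\delta=-\delta(\nabla w_\delta+\nabla w_\delta^\T)-\delta^2\nabla w_\delta^\T\nabla w_\delta$$
is positive semidefinite with trace $3-\|\nabla N_\delta\|_F^2$. Therefore
$$\int q\|\nabla w_\delta+\nabla w_\delta^\T\|_F\le\delta^{-1}\mathcal D(N_\delta)+\delta\|w_\delta\|_H^2=O(\delta).$$
Every weak cluster point $w$ of $w_\delta$ is thus odd with zero symmetric gradient on $E$, so $w\in H_0$. Weak lower semicontinuity, \eqref{eq:limsup}, and \eqref{eq:split} give $\Phi(w)\le\Phi(w^*)$, so $w=w^*$. They then give $\Phi(w_\delta)\to\Phi(w^*)$ and $\delta^{-2}\mathcal D(N_\delta)\to0$. In particular $\|w_\delta\|_H\to\|w^*\|_H$, and we conclude that
\begin{equation}\label{eq:strong}
w_\delta\to w^*\ \text{strongly in }H,\qquad \mathcal D(N_\delta)=o(\delta^2).
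\end{equation}

\paragraph{Step 5: second-order rigidity.}
The map $Y(z)=z-e^{-\delta\Omega}N_\delta(z)$ is odd and Lipschitz. It is monotone because $e^{-\delta\Omega}N_\delta$ is nonexpansive. Moreover,
$$2\dv Y=\|\nabla N_\delta-e^{\delta\Omega}\|_F^2+3-\|\nabla N_\delta\|_F^2.$$
On $E$ we have $\nabla N_\delta-e^{\delta\Omega}=\delta(\nabla w_\delta-\Omega)+O(\delta^2)$. Hence~\eqref{eq:strong} gives $\int q\dv Y=o(\delta^2)$.

Choose $\rho<\rho'<1$ with $Z\subset\rho E$. Since $\dv Y\ge0$ and $q\ge c$ on $\rho'E$, Lemma~\ref{lem:korn} gives a skew-symmetric $S_\delta$ with $Y(z)=S_\delta z+o(\delta^2)$ uniformly on $\rho E$. By~\eqref{eq:strong}, $Y=o(\delta)$ in $L^2(\rho E)$, so $S_\delta=o(\delta)$. Uniformly on $Z$,
$$N_\delta(z)=e^{\delta\Omega}(I-S_\delta)z+o(\delta^2)=e^{\delta\Omega}e^{-S_\delta}z+o(\delta^2).$$
The rotation $e^{\delta\Omega}e^{-S_\delta}$ equals $I+\delta\Omega+o(\delta)$. Its principal logarithm is therefore $\delta\Omega_\delta$, with $\Omega_\delta$ skew-symmetric and $\Omega_\delta\to\Omega$. \qed

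\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: coordinates and constants.}
A common dilation of $x$, $\sigma$, $e$, and the denoisers dilates the iterates. It preserves $\Acal_\alpha$ and the bound on $\nabla D_\sigma$, and it multiplies every MSE by the same factor. We may therefore take $\sigma$ as small as we wish, provided that $e=\sigma\bar e$ where $\bar e$ has a fixed distribution.

Choose orthonormal coordinates whose first two axes lie in $\ker A$ and whose third axis is a top eigenvector of $A^\T A$. The subscripts $K$, $U$, and $\perp$ denote the projections onto the first two axes, the first three axes, and the remaining axes. We identify the span of the first three axes with $\R^3$, and we call the span of the first two the plane $K$.

Put $\tau_0=\gamma_0\|A\|^2$. By Assumption~\ref{as:par}, there is $\kappa>0$ with
\begin{equation}\label{eq:chi}
\chi:=\lambda\alpha-1+\kappa^2\Big(\alpha-\frac12-\frac{\alpha}{\tau_0}\Big)>0.
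\end{equation}
Indeed, a large $\kappa$ works in the first case of that assumption and a small $\kappa$ in the second. Set
$$d=(\kappa,0,1),\qquad \Omega z=d\times z=(-z_2,\ z_1-\kappa z_3,\ \kappa z_2),\qquad Q(z)=(z_1-\kappa z_3)^2+z_2^2+z_3^2.$$
One eigenvalue of $C^{-1}$ is $1$, and the other two have product $1$ and sum $2+\kappa^2$. So the three are distinct.

Under $p_0$, the law of $(z_1-\kappa z_3,z_2,z_3)$ tends to the uniform law on the unit sphere as $\nu\to\infty$. We can therefore fix $r_0>0$ and $\nu$ such that, with $p_0$-probability at least $1-\eps/2$,
$$2r_0\le|z_3|\le1-2r_0,\qquad 2r_0\le\|z-z_3d\|\le2.$$
We will give $x_U$ the prior of Theorem~\ref{thm:rot}, so that $x_U+\sigma\xi_U\sim p_\delta$. Let $t=(A^\dagger y)_3=x_3+\sigma(A^\dagger\bar e)_3$. If $\sigma$ is small and then $\delta$ is small, a union bound shows that
\begin{equation}\label{eq:event}
r_0\le|t|\le1-r_0,\qquad \|(x_U-td)_K\|\ge r_0,\qquad \|x_U-td\|\le3
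\end{equation}
with probability at least $1-3\eps/4$.

For the first three initializations, $z^0_U=(0,0,\iota t)$ with $\iota\in\{0,\|A\|^2,1\}$. So there are $r>0$ and $\rho_0>\operatorname{diam}E$, depending only on $r_0$, $\kappa$, and $\|A\|$, such that on the event~\eqref{eq:event} all four initializations satisfy
\begin{equation}\label{eq:start}
\|z_U^0-td\|\le\rho_0-1,\qquad\|(z_U^0-td)_K\|\ge4r.
\end{equation}
Since $Q(td)=t^2$, we may decrease $r$ so that the closed $4r$-neighborhood $Z$ of $\{td:|t|\le1-r_0\}$ lies in $E$. Define
$$r_1=\frac{r}{12\|d\|},\qquad\theta=1-\frac{\lambda\tau_0}{1+\tau_0},\qquad\zeta=\min\Big\{\frac{(1-\theta)r_1}{8},\frac{r}{2k_0}\Big\},$$
where $k_0\ge1$ is an integer with $\theta^{k_0}\rho_0\le r_1/2$.

None of these constants depends on $\sigma$. We now fix $\sigma$ small enough for Theorem~\ref{thm:rot} and~\eqref{eq:event}, and such that
\begin{equation}\label{eq:sigma}
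\sigma^2\Theta\le\eps/2,\qquad\sigma^2\Theta\rho_0\le\zeta/2,\qquad\sigma/\eps\le r_1/2.
\end{equation}
The parameter $\delta$ is chosen next, and $\eta$ is chosen last.

\paragraph{Step 2: the prior on $\R^n$.}
Let $x_U$ have the prior of Theorem~\ref{thm:rot}, and let $x_\perp\sim\mathcal N(0,\sigma^2\frac{1-\eps}{\eps}I)$ be independent of it. The MMSE denoiser of $x_\perp$ is $(1-\eps)I$. We claim that
$$D_{\sigma,\alpha}(z)=\big((1-\alpha)z_U+\alpha N_\delta(z_U),\ (1-\eps)z_\perp\big).$$
For $F\in\Acal_\alpha$ and fixed $z_\perp$, the map $z_U\mapsto F(z)_U$ belongs to the class $\Acal_\alpha$ on $\R^3$. By independence, the error of $F$ on the first block is at least that of the displayed map. Its error on the second block is at least the MMSE. The displayed map belongs to $\Acal_\alpha$, which proves the claim.

\paragraph{Step 3: proof of (a).}
On the first block, $\nabla D_\sigma=I+\sigma^2\nabla^2\log p_\delta$. So~\eqref{eq:sigma} gives $\|\nabla D_\sigma-I\|\le\eps\le1/4$ on $\R^n$ for small $\delta$. Hence $D_\sigma$ is a real-analytic diffeomorphism of $\R^n$. As in~\cite{Gribonval,Park}, $D_\sigma=\prox_{\gamma h}$ for the analytic function $h$ defined by
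$$\gamma h(D_\sigma(z))=-\sigma^2\log p_z(z)-\tfrac12\|z-D_\sigma(z)\|^2.$$
For every $\gamma$, the map $\gamma\nabla h=D_\sigma^{-1}-I$ is $\frac13$-Lipschitz. The definition of the proximal operator gives $\gamma h\ge-\sigma^2\log p_z$, so $h$ is coercive. All hypotheses of~\cite[Theorem~1]{Park} thus hold, and $\nabla f(x^k)\to0$.

Convergence of the iterates follows from the standard argument of~\cite{AB}. Let
$$\mathcal L(x,z,s)=g(x)+h(z)+\tfrac1\gamma\langle s,x-z\rangle+\tfrac1{2\gamma}\|x-z\|^2.$$
Let $\mathcal L_k$ be its value at the $k$th iterate, and let $a_k=\|z^k-z^{k-1}\|$. For $k\ge2$, the appendix of~\cite{Park} shows that
$$s^k=\gamma\nabla h(z^k),\qquad\|x^k-z^k\|=\|s^k-s^{k-1}\|\le a_k/3,\qquad f(x^k)\le\mathcal L_k\le\mathcal L_{k-1}-ca_k^2.$$
So the iterates are bounded, and $\mathcal L_k$ decreases to a limit $\mathcal L_*$. At the $k$th iterate,
$$\gamma\nabla\mathcal L=(z^{k-1}-z^k+s^k-s^{k-1},\ s^{k-1}-s^k,\ s^k-s^{k-1}),$$
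which has norm at most $2a_k$.

Put $\Delta_k=\mathcal L_k-\mathcal L_*$. If some $\Delta_k$ vanishes, the iterates are eventually constant. Otherwise, apply the \L ojasiewicz gradient inequality to the analytic function $\mathcal L$ near the compact set of cluster points. It gives $\upsilon\in(0,1)$ with $\Delta_k^\upsilon\le ca_k$ for large $k$. By concavity,
$$\Delta_k^{1-\upsilon}-\Delta_{k+1}^{1-\upsilon}\ge c\,a_{k+1}^2/a_k\ge c\,(2a_{k+1}-a_k).$$
Summing gives $\sum_ka_k<\infty$, which proves (a).

\paragraph{Step 4: a trapping region.}
Assume~\eqref{eq:event}, and let $\tau=\gamma\|A\|^2\ge\tau_0$. All estimates as $\delta\to0$ below are uniform in $\tau\ge\tau_0$, in $|t|\le1-r_0$, and in the iteration number.

Write $\Omega_\delta z=d_\delta\times z$, so that $d_\delta\to d$. Choose
$$u_U^\circ=t\,d_\delta/(d_\delta)_3,\qquad u_\perp^\circ=(A^\dagger y)_\perp.$$
This vector differs from $A^\dagger y$ by an element of $\ker A$, so it may be used in~\eqref{eq:T1} and~\eqref{eq:T2}. Also, $u_U^\circ\to td$ and $\Omega_\delta u_U^\circ=0$. For $v\in\R^3$, define
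$$W(v)=\alpha\big(N_\delta(u_U^\circ+v)-u_U^\circ-v\big).$$
The map $-W$ is monotone. By Theorem~\ref{thm:rot},
\begin{align}
W(v)&=-\sigma^2\nabla V(td+v)+o(1)&&\text{for }\|v\|\le\rho_0,\label{eq:W1}\\
W(v)&=\alpha(e^{\delta\Omega_\delta}-I)v+o(\delta^2)&&\text{for }\|v\|\le3r.\label{eq:W2}
\end{align}
Let $T$ be the map~\eqref{eq:T1} for $F=D_{\sigma,\alpha}$. Put $\rho_1=\|z_\perp^0\|+\|u_\perp^\circ\|+1/(\lambda\eps)$ and
$$\Kcal=\{u:\ \|u_U-u_U^\circ\|\le\rho_0,\ \|u_\perp-u_\perp^\circ\|\le\rho_1\}.$$
In Steps 4--6, we study an orbit $u^{k+1}=T'(u^k)$ of \emph{any} continuous map $T'$ with $\|T'-T\|\le\delta^3$ on $\Kcal$. We allow $u^1$ to be any point within $\delta^3$ of its value in~\eqref{eq:admm}, which is $u^\circ+(I-\lambda(I-P))(z^0-u^\circ)$.

Set $v^k=u_U^k-u_U^\circ$. By~\eqref{eq:start}, we have $u^1\in\Kcal$ and $\|v_K^1\|\ge3r$ for small $\delta$. While $u^k\in\Kcal$,
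\begin{equation}\label{eq:rec}
v^{k+1}=\diag\Big(1,1,1-\frac{\lambda\tau}{1+\tau}\Big)v^k+\lambda\diag\Big(1,1,\frac{1-\tau}{1+\tau}\Big)W(v^k)+\omega^k,\qquad\|\omega^k\|\le\delta^3.
\end{equation}

We check that $T'(\Kcal)\subset\Kcal$. Since $\nabla V(td)=0$, we have $\nabla V(td+v)=\bar Hv$, where $\bar H$ is the average of $\nabla^2V$ over the segment from $td$ to $td+v$. Here $0\preceq2\sigma^2\bar H\preceq I$. If $\|v\|=\rho_0$, the segment leaves $\bar E$, so $\bar H\succ0$. Thus $\|v-2\sigma^2\nabla V(td+v)\|<\rho_0$ whenever $\|v\|\le\rho_0$. By compactness and~\eqref{eq:W1}, $\|v+2W(v)\|\le\rho_0-c$ on this ball, with $c$ independent of small $\delta$. For $u\in\Kcal$, formula~\eqref{eq:T2} now gives
\begin{align*}
\|(T'(u)-u^\circ)_U\|&\le\rho_0-\lambda c/2+\delta^3\le\rho_0,\\
\|(T'(u)-u^\circ)_\perp\|&\le(1-\lambda\eps)\rho_1+\lambda\eps\|u_\perp^\circ\|+\delta^3\le\rho_1.
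\end{align*}
So the orbit stays in $\Kcal$, and $T'$ has a fixed point by Brouwer's theorem.

By~\eqref{eq:sigma} and~\eqref{eq:W1}, $\|W(v)\|+\delta^3\le\zeta$ for $\|v\|\le\rho_0$ and small $\delta$. Hence~\eqref{eq:rec} gives $|v_3^{k+1}|\le\theta|v_3^k|+\zeta$ and $\|v_K^{k+1}-v_K^k\|\le\zeta$. The choice of $k_0$ and $\zeta$ yields
\begin{equation}\label{eq:burn}
\|v_K^{k_0+1}\|\ge2r,\qquad|v_3^k|\le r_1\quad\text{for all }k>k_0.
\end{equation}

\paragraph{Step 5: the orbit stays away from the center.}
If $\|v^k\|\le3r$, then~\eqref{eq:W2} and~\eqref{eq:rec} give $v^{k+1}=Jv^k+o(\delta^2)$, where
$$J=\diag\Big(1,1,1-\frac{\lambda\tau}{1+\tau}\Big)+\lambda\alpha\diag\Big(1,1,\frac{1-\tau}{1+\tau}\Big)(e^{\delta\Omega_\delta}-I).$$
Partition $J$ into blocks with $J_{11}$ of size $2\times2$. Define
$$X=(J_{11}-J_{22}I)^{-1}J_{12},\qquad J'=J_{11}+XJ_{21}.$$
The inverse is uniformly bounded, because $J_{11}=I+O(\delta)$ and $J_{22}\le\theta+O(\delta)$. The formula for $\Omega$ gives
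$$X=\alpha\delta\,\frac{1+\tau}{\tau}\begin{pmatrix}0\\-\kappa\end{pmatrix}+o(\delta),\qquad J_{21}=\lambda\alpha\delta\,\frac{1-\tau}{1+\tau}\begin{pmatrix}0&\kappa\end{pmatrix}+o(\delta).$$
Direct multiplication shows that
\begin{equation}\label{eq:inter}
[\,I\ \ X\,]J=J'[\,I\ \ X\,]-[\,0\ \ XJ_{21}X\,]=J'[\,I\ \ X\,]+O(\delta^3).
\end{equation}
The matrix $\Omega_\delta$ has zero diagonal, and the first two diagonal entries of $\Omega^2$ sum to $-2-\kappa^2$. Therefore
\begin{align*}
J'-I&=\lambda\alpha\delta\begin{pmatrix}0&-1\\1&0\end{pmatrix}+o(\delta),\\
\tr(J'-I)&=\lambda\alpha\delta^2\Big[-1-\frac{\kappa^2}2+\alpha\kappa^2\Big(1-\frac1\tau\Big)\Big]+o(\delta^2).
\end{align*}
The first formula shows that $J'$ has nonreal eigenvalues $\mu$ and $\bar\mu$, and that $\mu$ has a left eigenvector $l\to(1,\mathrm i)$. Using $\det J'=1+\tr(J'-I)+\det(J'-I)$ and~\eqref{eq:chi}, we get
\begin{equation}\label{eq:mu}
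|\mu|^2=1+\lambda\alpha\delta^2\Big[\lambda\alpha-1+\kappa^2\Big(\alpha-\frac12-\frac\alpha\tau\Big)\Big]+o(\delta^2)\ge1+\lambda\alpha\chi\delta^2+o(\delta^2).
\end{equation}

Let $\ell(v)=l\,[\,I\ \ X\,]v$. This functional tends to $v_1+\mathrm iv_2$. So for small $\delta$, $|\ell(v)|$ and $\|v_K\|$ differ by at most $r/4$ when $\|v\|\le\rho_0$. We show by induction that $|\ell(v^k)|\ge r$ for all $k>k_0$. The case $k=k_0+1$ follows from~\eqref{eq:burn}. If $\|v_K^k\|\ge2r$, then $|\ell(v^{k+1})|\ge2r-\zeta-r/4\ge r$. Otherwise $\|v^k\|\le3r$ by~\eqref{eq:burn}, and then~\eqref{eq:inter} and~\eqref{eq:mu} give
$$|\ell(v^{k+1})|\ge|\mu|\,|\ell(v^k)|-o(\delta^2)\ge|\mu|r-o(\delta^2)\ge r.$$
In particular, $\|v_K^k\|\ge r/2$ for all $k>k_0$.

\paragraph{Step 6: the orbit cannot settle anywhere else.}
Estimate~\eqref{eq:W2} holds only near the center, but monotonicity lets us use it farther away. Fix $j>k_0$ and put $\bar v=v_K^j$, so that $r/2\le\|\bar v\|\le\rho_0$. Since $d_3=1$, the plane $K$ contains a unit vector $\hat v$ with $\det(d,\hat v,\bar v)=-\|\bar v\|$. The vector $a=\bar v-r\hat v$ lies in $K$ and satisfies $\|a\|\le3\|\bar v\|$.

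Suppose that $\|v^k-\bar v\|\le2r_1$. Then $v'=v^k-a=r\hat v+(v^k-\bar v)$ has norm at most $3r$, and
$$\langle\Omega v',a\rangle=\det(d,v',a)\le-r\|\bar v\|+6r_1\|d\|\|\bar v\|=-r\|\bar v\|/2\le-r^2/4.$$
The monotonicity of $-W$ and~\eqref{eq:W2} give
$$\langle W(v^k),a\rangle\le\langle W(v'),a\rangle\le-\alpha\delta r^2/4+o(\delta).$$
Since $a\in K$, it follows from~\eqref{eq:rec} that $\langle v^{k+1}-v^k,a\rangle\le-\lambda\alpha\delta r^2/8$ for small $\delta$. The orbit is bounded, so this cannot hold for all $k\ge j$. Hence $\|v^k-\bar v\|>2r_1$ for some $k\ge j$. By~\eqref{eq:burn}, $\|v_K^k-v_K^j\|>r_1$ for this $k$. As $j>k_0$ was arbitrary,
\begin{equation}\label{eq:osc}
\limsup_{j,k\to\infty}\|u_K^j-u_K^k\|\ge r_1.
\end{equation}

\paragraph{Step 7: proof of (b).}
Fix $\delta$ small enough for all the previous steps. After discarding a further event of probability at most $\eps/4$, we may assume that $x$ and $e$ are bounded by a constant. All the sets $\Kcal$ then lie in one ball.

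Let $F\in\Acal_\alpha$ have MSE within $\eta$ of the minimum. Since $D_{\sigma,\alpha}$ is a projection onto a convex set, $\int p_z\|F-D_{\sigma,\alpha}\|^2\le\eta$. The difference $F-D_{\sigma,\alpha}$ is $2\alpha$-Lipschitz, and $p_z$ is positive and continuous. So for small $\eta$, we have $\|F-D_{\sigma,\alpha}\|\le\delta^3$ on the ball. By~\eqref{eq:T1}, Steps 4--6 apply to $T'=T_F$ for every $\gamma\ge\gamma_0$. They give a fixed point, bounded iterates, and~\eqref{eq:osc}.

Finally, $x_K^{k+1}=(2F(u^k)-u^k)_K$, so $\|x_K^{k+1}-u_K^k\|\le2\zeta$. By~\eqref{eq:osc} and~\eqref{eq:sigma},
$$\limsup_{j,k\to\infty}\|x^j-x^k\|\ge r_1-4\zeta\ge r_1/2\ge\sigma/\eps.$$
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:blur}}

Apply the preceding construction to $A_0=\frac13\mathbf 1\mathbf 1^\T$, which has norm one and nullity two, with $\gamma_0=\gamma$. On the event of Step 7, $x$ and $e$ are bounded. Replace $A_0$ by $A_\vartheta$ and $y$ by $A_\vartheta x+e$. For small $\vartheta$, this changes $u^1$ by at most $\delta^3$, and it changes the map $T$ by at most $\delta^3$ on $\Kcal$. Steps 4--6 therefore give~\eqref{eq:osc}. Since $\lambda=1$, we have
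$$x^{k+1}-u^k=(F(u^k)-u^k)+(u^{k+1}-u^k).$$
So again $\|x_K^{k+1}-u_K^k\|\le2\zeta$, and $(x^k)$ does not converge. \qed

\end{document}
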